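# A Short Proof that Node Cloning is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the theorem of Scripps and Tan that it is NP-complete to find the fewest nodes to clone so that no must-link path joins the ends of a cannot-link edge. We give a direct proof from VERTEX COVER. The instance consists of two copies of the input graph, one must-link and one cannot-link, joined by a must-link matching. Each direction is checked by looking at a single edge. The same argument works whether one counts the nodes that are cloned or the copies that are added. We also show by example that the original reduction has a gap.

## 1. Introduction

Constrained clustering starts from pairs of objects that must share a cluster and pairs that must not. These demands can conflict. The word *bank* belongs with *river* and with *loan*, although *river* and *loan* belong apart. Scripps and Tan [10] call such an object a *bridge-node*, and they resolve the conflict by *cloning* it, so that its copies can join different clusters. The cost of cloning can be measured in two ways:

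- by the number of nodes that are cloned, as in the main theorem of [10] (Theorem 1 there);
- by the number of additional copies, as in the overlap measure and objective function of [10].

In this paper we will:

1. show why the reduction in [10] does not establish the theorem as written, and
2. prove the theorem for both costs with one short argument, whose only outside ingredient is the NP-completeness of VERTEX COVER.

The construction combines two classical ideas from the study of cuts: attaching a pendant terminal to each vertex [4], and using the edges of the input graph as the pairs to be separated [3]. Our contribution is the observation that together they give a purely local proof for cloning, with no detour through node deletion.

Section 2 fixes the definitions and Section 3 examines the original reduction. Section 4 contains the proof and does not depend on Section 3. Section 5 compares the proof with earlier work, and Section 6 concludes.

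## 2. Preliminaries

This section states the model of [10] precisely.

### 2.1 Constraint Graphs

A constraint graph $G=(V,ML,CL)$ has two disjoint sets of undirected edges. The *must-link* (ML) edges are drawn solid and the *cannot-link* (CL) edges are drawn dotted. A *bridge-path* is a path of ML edges whose two ends are joined by a CL edge.

### 2.2 Cloning and Its Cost

DEFINITION 1 [*Cloning*]: *A cloning of $G$ replaces each node $v$ by a nonempty set $S(v)$ of copies, and each ML edge $(u,v)$ by an ML edge between one copy of $u$ and one copy of $v$. The node $v$ is cloned if $|S(v)|\ge 2$. The number of additional nodes is $\sum_{v\in V}(|S(v)|-1)$.*

DEFINITION 2 [*Separating Cloning*]: *A cloning is separating if, for every CL edge $(u,v)$, no ML path joins a copy of $u$ to a copy of $v$.*

These definitions match the clusterings that [10] describes as having zero incompleteness and zero impurity. In such a clustering, the ends of each ML edge have copies in a common cluster, and the ends of each CL edge do not. The ML components of a separating cloning form a clustering of this kind. Conversely, given such a clustering, place each ML edge between two copies in a common cluster. Every ML path then stays inside one cluster, so the cloning is separating.

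NODE CLONING
Instance: A constraint graph $G$ and a positive integer $K$.
Question: Does $G$ have a separating cloning with at most $K$ cloned nodes?

## 3. Effect of Shared Nodes on the Original Reduction

The reduction in [10] starts from HITTING SET. It arranges the elements of each set along an ML path, and adds two new end nodes joined by a CL edge. A hitting set meets all of these paths. However, paths that share nodes can combine into further bridge-paths, which the hitting set may miss.

EXAMPLE 1. *The sets $\{a,b,c\}$, $\{a,c,d\}$, $\{b\}$, $\{d\}$ have the hitting set $\{b,d\}$. List each set alphabetically, as in the example of [10], and let $s_i,t_i$ be the end nodes for the $i$-th set. The second set contributes the ML edge $(a,c)$, so the graph contains the node-disjoint bridge-paths*

$$s_1,a,c,t_1\qquad\qquad s_3,b,t_3\qquad\qquad s_4,d,t_4 .$$

*Each of them must contain a cloned node. With $K=2$, a yes-instance has therefore become a no-instance.*

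The difficulty disappears when every set has two elements, since neither element can then be bypassed. This suggests starting from VERTEX COVER.

## 4. Hardness of Choosing the Nodes to Clone

### 4.1 The Reduction

We use the following NP-complete problem.

VERTEX COVER [2, 7]
Instance: A simple graph $H=(U,F)$ and a positive integer $K$.
Question: Is there a set of at most $K$ vertices that contains an end of every edge of $H$?

THEOREM 1. *NODE CLONING is NP-complete. It remains NP-complete if $K$ bounds the number of additional nodes instead of the number of cloned nodes.*

PROOF: A copy with no ML edge can be discarded unless it is the last copy of its node. So a yes-instance has a solution with at most $|V|+2|ML|$ copies, which can be checked by computing connected components. Both versions are therefore in NP.

Given $(H,K)$, keep $K$ and build $G$ in linear time as follows (Figure 1). Take $H$ with ML edges and a second copy of $H$ with CL edges. Join each vertex $v$ of the first to its counterpart $v'$ in the second by an ML edge.

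```
u' . . . . . . v'
|              |
|              |
u ------------ v
```

Figure 1: The part of $G$ that comes from an edge $(u,v)$ of $H$.

Suppose $X$ is a vertex cover of $H$ with $|X|\le K$. For each $v\in X$, make one extra copy of $v$ and move the edge $(v,v')$ to it. Then $v'$ and this copy form an ML component by themselves. Every CL edge joins such a node $v'$ to another primed node, so the cloning is separating. Both of its costs equal $|X|$.

Conversely, take a separating cloning for which either cost is at most $K$. It has at most $K$ cloned nodes, so the set $X=\{v\in U: v\text{ or }v'\text{ is cloned}\}$ has size at most $K$. For each edge $(u,v)$ of $H$, the bridge-path $u',u,v,v'$ contains a cloned node, since otherwise it would survive intact. Hence $X$ is a vertex cover. ■

EXAMPLE 2. *Let $H$ be the triangle on $a,b,c$, with cover $X=\{a,b\}$. The proof clones $a$ and $b$ and produces the clusters $\{a,a'\}$, $\{b,b'\}$ and $\{a,b,c,c'\}$.*

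### 4.2 Other Readings of the Problem

The cloning built from a cover gives no node more than two copies and clones no end of a CL edge. The converse uses only the fact that a bridge-path with no cloned node survives. The same proof therefore gives NP-hardness under each of these conventions:

1. A node may have at most two copies.
2. The ends of CL edges may not be cloned.
3. A CL edge is dropped when one of its ends is cloned, as in [1].
4. An ML edge may be given to several pairs of copies.

The proof in [10] also speaks of cutting the chosen nodes. If nodes are deleted instead of cloned, deleting a cover $X$ isolates $v'$ for every $v\in X$. The converse holds with "deleted" in place of "cloned". So this version is NP-hard as well, whether or not the ends of CL edges may be deleted.

## 5. Related Work

The problem and the theorem are due to Scripps and Tan [10]. Apart from isolated vertices, our graph can be obtained from theirs by restricting to two-element sets and merging all end nodes attached to the same element. This repairs their reduction and replaces two new nodes per edge by one new node per vertex.

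The closest correct argument that we know concerns node deletion. VERTEX COVER reduces to node multiway cut by attaching a pendant terminal to each vertex and requiring all terminals to be separated from one another. See Garg, Vazirani and Yannakakis [4] and the account in [6]. Our ML graph is exactly this one.

To derive the theorem that way, one argues that every path between two terminals crosses an edge of $H$. One then translates deletion into cloning by giving each deleted node one copy per incident edge. Our proof needs neither step, because each CL edge has one end in a two-node component.

The multiway cut reduction also fails to preserve the number of additional nodes. If $H$ is a star with $d$ leaves, then one vertex covers $H$. Yet separating all $d+1$ terminals takes at least $d$ additional nodes, since each adds at most one component.

Using the edges of $H$ as the pairs to be separated goes back to the reduction from VERTEX COVER to edge multicut on stars [3]. Vertex multicut with undeletable terminals is also known to be NP-complete on interval graphs [5] and on split graphs [9]. We do not claim that our graph is new as an instance of that deletion problem.

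Bentert et al. [1] study cloning under the name *multicut with vertex splitting*, using convention 3 above. They reduce from graph coloring, with a star as the ML graph and the input graph as the CL edges on its leaves. For the number of additional nodes, their result is stronger than ours: it gives NP-hardness already for $K=2$, as well as strong inapproximability. It does not give the theorem of [10], because cloning just the center of the star solves every such instance. The distinction between the two costs matters elsewhere too. Kumar et al. [8] exhibit splitting problems for which one cost can be minimized in polynomial time while the other is NP-hard.

## 6. Conclusions and Future Work

We have proved that node cloning is NP-complete, under either cost, using two copies of a graph and a matching between them. One direction exhibits a two-node component, and the other a four-node path. The saving over the route through multiway cut is modest, since that route is already short. It consists of removing the global path argument and the translation from deletion, while covering both costs at once.

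Our instances have as many CL edges as $H$ has edges. It would be interesting to find an equally short argument that covers both costs with a bounded number of CL edges.

## 7. References

[1] M. Bentert, A. Crane, P. G. Drange, F. Reidl, B. D. Sullivan, *Correlation Clustering with Vertex Splitting*. LIPIcs 294, 8:1–8:17, 2024. arXiv:2402.10335.

[2] M. Garey, D. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[3] N. Garg, V. Vazirani, M. Yannakakis, *Primal-dual approximation algorithms for integral flow and multicut in trees*. Algorithmica, 18(1):3–20, 1997.

[4] N. Garg, V. Vazirani, M. Yannakakis, *Multiway cuts in node weighted graphs*. Journal of Algorithms, 50(1):49–61, 2004.

[5] J. Guo, F. Hüffner, E. Kenar, R. Niedermeier, J. Uhlmann, *Complexity and exact algorithms for vertex multicut in interval and bounded treewidth graphs*. European Journal of Operational Research, 186(2):542–553, 2008.

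[6] M. Johnson, B. Martin, S. Pandey, D. Paulusma, S. Smith, E. J. van Leeuwen, *Edge Multiway Cut and Node Multiway Cut Are Hard for Planar Subcubic Graphs*. SWAT, 2024. arXiv:2211.12203.

[7] R. Karp, *Reducibility among combinatorial problems*. In Complexity of Computer Computations, 85–103, Plenum Press, 1972.

[8] H. Kumar, P. Kumar, M. Kundu, S. Saurabh, *Matroid Parity Meets Vertex Splitting*. arXiv:2611.19278, 2026.

[9] C. Papadopoulos, *Restricted vertex multicut on permutation graphs*. Discrete Applied Mathematics, 160(12):1791–1797, 2012.

[10] J. Scripps, P.-N. Tan, *Clustering in the Presence of Bridge-Nodes*. SIAM International Conference on Data Mining, 2006.
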